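\documentclass{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Focal Outcomes: The Evolution of Regret-Free\\ Choice Principles in Large Random Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Which choice principles does evolution favor when each must serve in many different games? This question has mostly been studied for short lists of principles or by simulation. For two-player games with many actions and independently drawn bounded outcomes, we answer it for the whole class of \emph{regret-free} principles: those that see each action only as a lottery over payoff pairs. With $n$ actions, the meta-game among them is, up to an error $O(\sqrt{\log n/n})$, a pure coordination game in which each player names an outcome. As $n\to\infty$, all evolutionarily stable principles of this class are conventions, and their invasion barrier is an explicit increasing function of welfare. If the welfare optimum is unique, the highest possible barrier, one half, is attained by aiming at the outcome with the largest payoff sum. This needs neither observable preferences nor assortative matching, and play can be far from Nash equilibrium. If instead all principles compete, including those sensitive to regret, a stable population must in most games give one player almost her maximal payoff. When this leaves the other player below average, there is no stable population.
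\end{abstract}

\section{Preamble}

\begin{quotation}
\textit{People can often concert their intentions or expectations with others if each knows that the other is trying to do the same.} \cite{Sch60}
\end{quotation}

An agent who weighs an action can ask what may happen if she takes it. She can also ask, for each of these possibilities, what would have happened had she acted otherwise. Maximin, maximax and expected utility under a flat belief need only the first answer. Regret needs the second, and here regret theory departs from theories of choice among lotteries \cite{LS82}.

We will study evolution on both sides of this line, with no further assumption on what agents value or how they compute. In large random games, the line turns out to decide whether a compromise between the two players can be stable.

\section{Intro}

Galeazzi and Franke \cite{GF15,GF17} proposed to let selection act on \emph{choice principles}, whose fitness is their average payoff over a class of games. In \cite{GF15} they compared eight player types on symmetric $2\times2$ games, and found that regret does well while altruistic and competitive preferences do badly. The question behind their comparison is general: which ways of representing a game and choosing in it succeed across games? A ranking of a few types cannot settle this, because the winner may be missing from the list. Later comparisons on larger games have relied on simulation \cite{GG21,LSH21,SH20}.

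Here we dispense with the list. We consider games whose outcomes are drawn independently from a fixed distribution, and we let the number of actions grow. Our main result reduces the competition among \emph{all} regret-free principles to a simple game. Each player names an outcome; if the names agree that outcome occurs, and otherwise a random one does (Theorem~\ref{thm:red}). This yields a complete description of the evolutionarily stable regret-free principles (Theorem~\ref{thm:stab}). When the welfare optimum is unique, none is more robust than the \emph{utilitarian}, who does her part in the outcome with the largest payoff sum.

We then admit all principles, regret-sensitive ones included, and show that only outcomes that are best for one of the players can remain stable (Theorem~\ref{thm:all}). Finally, we extend the analysis of regret-free principles to games whose actions come in finitely many systematically different kinds (Theorem~\ref{thm:kinds}). To our knowledge these are the first characterizations of stability in a meta-game that contains every social utility function and every rule for choosing among lotteries.

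\section{Evolution of preferences}

In the standard model, agents play an equilibrium of a single game according to their subjective preferences, and reproduce according to objective payoffs. If preferences are unobservable and matching is uniform, stable behavior is a Nash equilibrium of the objective game \cite{DEY07,EY01,OV01}. Robson and Samuelson \cite{RS11} concluded that this case brings nothing new. Efficiency enters the theory through observability \cite{DEY07}, and morality through assortative matching \cite{AW13}. We obtain efficiency with neither. There is no conflict with the classical theorems: as in \cite{GF15}, our agents need not hold equilibrium beliefs, and a regret-free mutant cannot in general identify the best reply to a given action.

The utilitarian principle itself is well known. It is the altruistic type of \cite{CCB01} and a simple form of \emph{team reasoning}, whose evolution Bacharach \cite{Bac06} connected with the variety of games that people face. Related evolutionary models are \cite{AL15,New17}. That limits on describing a game can create focal points goes back at least to \cite{CH90}. The coordination game that we arrive at is essentially Young's contract game \cite{You98}, and our argument that its stable states are pure follows Selten \cite{Sel80}. The main new step is to derive this game from random games in which no coordination structure was assumed.

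\section{The model}

\subsubsection*{Games}

An $n\times n$ game assigns to each pair of actions an \emph{outcome} $(x_{ij},y_{ij})\in[0,1]^2$, which gives the fitness of Row and of Column. Outcomes are drawn independently from a fixed distribution $\nu$. The two payoffs within an outcome may be dependent, and this is how conflicts of interest enter. We assume that $\nu$ is invariant under exchanging $x$ and $y$, and that the \emph{welfare} $w=(x+y)/2$ has no atoms.

Let $K$ be the support of $\nu$, let $\mu$ be the mean payoff, and let $w^*=\max_K w>\mu$. We write $S$ for the set of the $n^2$ outcomes of the game, which are almost surely distinct. Given $S$, their arrangement in the matrix is uniformly random. Unlike in \cite{GF15}, the games are not symmetric, and roles are assigned by a fair coin.

\subsubsection*{Choice principles}

A \emph{choice principle} $f=(f^R,f^C)$ consists of two measurable maps from games to mixed actions, one for each role. The payoff function of the meta-game is
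\[
U(f,g)=\tfrac12\,\E\sum_{i,j}\bigl(f^R_i\,g^C_j\,x_{ij}+g^R_i\,f^C_j\,y_{ij}\bigr).
\]
Since $U$ is bilinear, we identify a population with its average principle. Both residents and mutants may therefore be polymorphic.

The \emph{lottery} of an action is the list of the $n$ outcomes in its row or column, with their order forgotten. A principle is \emph{regret-free} if, in each role, it depends on the game only through the lotteries of the player's own actions. It may care about the co-player in any way, and it may depend on the whole menu. Seven of the eight types of \cite{GF15}, carried over to our games, are regret-free. The exception is the regret minimizer under radical uncertainty.

A player \emph{names} an outcome $c\in S$ if she takes the action whose lottery contains $c$. A \emph{convention} selects a \emph{focal outcome} $c(S)$ and names it in both roles. Conventions are regret-free, since $S$ is the union of either player's lotteries. The \emph{utilitarian} $T$ is the convention whose focal outcome maximizes $w$. In the terms of \cite{GF15}, she combines altruistic preferences with maximax. She can also be described with the epistemic types of that paper.

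\begin{remark}
In a game with distinct welfare levels, and for all large $\lambda$, the utilitarian's action maximizes the expectation of $e^{\lambda w}$ under a flat belief. It also minimizes the maximal regret computed from $e^{\lambda w}$.
\end{remark}

\noindent Both claims hold once the largest value of $e^{\lambda w}$ exceeds $n$ times the second largest.

\subsubsection*{Stability}

If mutants $g$ make up a share $\delta$ of a population with residents $f$, their advantage is
\[
D_\delta(g\mid f)=U(g,f_\delta)-U(f,f_\delta),\qquad f_\delta=(1-\delta)f+\delta g .
\]
Let $d(f,g)$ be the total variation distance between the mixed actions of $f$ and $g$, averaged over games and roles. Then $U$ is $1$-Lipschitz in each argument.

We use the large-game versions of the usual notions of stability with a uniform invasion barrier \cite{Wei95}. Fix a class of principles, to which residents and mutants must belong, and let $b\in(0,1)$. A sequence $(f_n)$, with one principle for each $n$, is
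\begin{itemize}
\item \emph{neutrally stable with barrier $b$} if $\limsup_n\sup_g D_\delta(g\mid f_n)\le0$ for all $\delta\in(0,b)$;
\item \emph{evolutionarily stable with barrier $b$} if $\limsup_n\sup_{g:\,d(g,f_n)\ge\gamma}D_\delta(g\mid f_n)<0$ for all $\delta\in(0,b)$ and all $\gamma>0$.
\end{itemize}
The second property implies the first. Two sequences are \emph{equivalent} if their distance tends to zero. Equivalent sequences have the same stability properties.

\section{Results}

We first determine the meta-game among regret-free principles and its stable states. We then enlarge the class of principles, and finally the class of games.

\subsubsection*{The meta-game}

Fix the set $S$. Let $p(c)$ be the probability, over the random arrangement and Row's choice, that the chosen row contains $c$. Define $q(c)$ likewise for Column, and put
\[
\alpha(c)=\bigl(p(c)-n^{-1/2}\bigr)_+,\qquad \beta(c)=\bigl(q(c)-n^{-1/2}\bigr)_+ .
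\]
Thus $\alpha$ depends only on Row's principle and $\beta$ only on Column's.

\begin{theorem}\label{thm:red}
Let any set $S$ of $n^2$ outcomes, $n\ge2$, be arranged uniformly at random, and let both players be regret-free. Then $\sum_c\alpha(c)\le1$ and $\sum_c\beta(c)\le1$. The distribution of the realized outcome is within total variation distance $C\sqrt{\log n/n}$ of the distribution
\[
c\ \longmapsto\ \alpha(c)\beta(c)+\frac1{n^2}\Bigl(1-\sum_{c'}\alpha(c')\beta(c')\Bigr),
\]
where $C$ is an absolute constant.
\end{theorem}

\noindent\emph{Proof.} See Appendix.\medskip

However elaborate the principles are, play proceeds as if Row named $c$ with probability $\alpha(c)$, Column independently named $c$ with probability $\beta(c)$, and anything short of agreement produced a random outcome. The order of the error cannot be improved. Against a uniformly randomizing co-player, for whom $\beta=0$, choosing the best row average already gains an amount of order $\sqrt{\log n/n}$.

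\subsubsection*{Regret-free competition}

\begin{theorem}\label{thm:stab}
Consider the class of regret-free principles, and let $b\in(0,1)$.
\begin{enumerate}
\item[(i)] If $(f_n)$ is neutrally stable with barrier $b$, then
\[
\liminf_n U(f_n,f_n)\ \ge\ \mu+\frac{b}{1-b}\,(w^*-\mu).
\]
In particular $b\le\frac12$, and $b=\frac12$ forces $U(f_n,f_n)\to w^*$.
\item[(ii)] The sequence $(f_n)$ is evolutionarily stable with barrier $b$ if and only if it is equivalent to a sequence of conventions such that every weak limit point of the distribution of the focal outcome is concentrated on
\[
\Bigl\{(x,y)\in K:\ x>\mu,\quad y>\mu,\quad w-\mu\ge\frac{b}{1-b}\,(w^*-\mu)\Bigr\}.
\]
\end{enumerate}
\end{theorem}

\noindent\emph{Proof.} See Appendix.\medskip

So a convention that settles near a point with $x,y>\mu$ and welfare $w$ has maximal barrier
\[
\frac{w-\mu}{(w-\mu)+(w^*-\mu)} .
\]
The payoff from a best reply to the focal action does not appear in this formula. Robustness is a matter of welfare, and this puts the utilitarian at the top.

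\begin{corollary}\label{cor:util}
Suppose that $w$ has a unique maximizer on $K$. Then $T$ is evolutionarily stable among regret-free principles with barrier $\frac12$. Moreover, fix $\gamma>0$ and let $n$ be large enough. If $g$ is regret-free and $U(g,g)\le w^*-\gamma$, then $T$ earns strictly more than $g$ in every mixture of the two in which the share of $T$ is at least $\frac12-\frac\gamma8$.
\end{corollary}

\noindent\emph{Proof.} See Appendix.\medskip

In other words, the utilitarian risk-dominates every inefficient regret-free population. This is the criterion by which long-run selection decides between two strategies in \cite{KMR93}. The familiar types lie at the opposite extreme.

\begin{corollary}\label{cor:classic}
Let $f_n$ be a fixed finite mixture of types, each of which maximizes the average or the minimum of a utility $u$ over the lottery of an action. Suppose that each $u$ is a bounded measurable function of the two payoffs, does not depend on $n$, and has no atoms under $\nu$. Then $U(f_n,g)$ and $U(g,f_n)$ tend to $\mu$ uniformly over regret-free $g$. For every $\delta\in(0,1)$ we have $D_\delta(T\mid f_n)\to\delta(w^*-\mu)>0$.
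\end{corollary}

\noindent\emph{Proof.} See Appendix.\medskip

If $\nu$ has a density, this covers the seven regret-free types of \cite{GF15}. In particular, the altruist with a flat belief or a security strategy gains nothing in the limit. The same preferences reach the welfare optimum when they are paired with optimism.

\subsubsection*{Full competition}

Regret makes it possible to exploit a utilitarian. Let Row play maximin on the transformed payoffs
\[
e^{\lambda\max_k w_{kj}}\bigl(x_{ij}-\max_k x_{kj}\bigr).
\]
These are her negative regrets, magnified in the columns where the joint stakes are high. As $\lambda\to\infty$, the weight on the utilitarian's column outgrows all others, so Row chooses a best reply to it. The other entries of that column are a uniform sample of the remaining outcomes. In large games she therefore earns almost
\[
x^+=\max\{x:(x,y)\in K\}.
\]
One might hope that a more sophisticated population could still sustain a compromise. The next result rules this out. Let $y^\circ=\max\{y:(x^+,y)\in K\}$ be the most that is left for the co-player when one player gets $x^+$.

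\begin{theorem}\label{thm:all}
Consider the class of all choice principles.
\begin{enumerate}
\item[(i)] Let $(f_n)$ be neutrally stable with some barrier. When two residents meet, the larger of their two expected payoffs in the game at hand tends to $x^+$ in probability. Moreover, $\limsup_nU(f_n,f_n)\le(x^++y^\circ)/2$.
\item[(ii)] If $y^\circ<\mu$, no sequence is neutrally stable with any barrier. If $y^\circ>\mu$, some neutrally stable sequence attains the bound in (i).
\end{enumerate}
\end{theorem}

\noindent\emph{Proof.} See Appendix.\medskip

For an example, let $\nu$ be uniform on the quarter disc $x^2+y^2\le1$ in the unit square. Random play earns $\mu=4/(3\pi)\approx0.42$, and so, in the limit, do maximin and expected payoff maximization under a flat belief. Utilitarians earn $w^*=1/\sqrt2\approx0.71$ and resist every regret-free minority, although in most games each of them has a deviation worth almost $1$. Once all principles are admitted, $y^\circ=0<\mu$ and no population is stable. If instead the two payoffs are independent, then $y^\circ=x^+=w^*$ and there is nothing to exploit.

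\subsubsection*{Structured games}

So far no action was systematically better than another. Now fix $m$, and give each player $n$ actions of each of $m$ recognizable \emph{kinds}. When Row's action is of kind $k$ and Column's is of kind $l$, the outcome is drawn independently from an atomless distribution $\nu_{kl}$ on $[0,1]^2$ with mean $(\bar x_{kl},\bar y_{kl})$. No symmetry is required.

A regret-free player now sees, for each of her actions, one lottery against each kind. A convention selects its focal outcome as a function of the sets $S_{kl}$ of outcomes in the blocks. The \emph{margin} of an outcome $(x,y)\in S_{kl}$ is
\[
\min\bigl\{x-\max_{k'}\bar x_{k'l},\ \ y-\max_{l'}\bar y_{kl'}\bigr\}.
\]

\begin{theorem}\label{thm:kinds}
Consider the class of regret-free principles in structured games. Every evolutionarily stable sequence is equivalent to a sequence of conventions for which all weak limit points of the distribution of the focal margin are concentrated on $(0,1]$. Conversely, conventions whose focal margin is at least $\gamma>0$ with probability tending to one are evolutionarily stable with barrier $\gamma/2$.
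\end{theorem}

\noindent\emph{Proof.} See Appendix.\medskip

A stable outcome thus needs to beat only the \emph{average} deviation of each kind, a condition reminiscent of analogy-based expectations \cite{Jeh05}. If payoffs stay within $\eps$ of their block means, a positive margin makes $(k,l)$ an $\eps$-equilibrium of the game of means. The classical prediction returns as $\eps\to0$. If the game of means is a Prisoner's Dilemma, cooperation is stable as soon as the cooperative block has a point in its support that gives both players more than the mean temptation payoff.

\section{Conclusion}

In large random games, the competition among regret-free choice principles reduces to the choice of a focal outcome. The evolutionarily stable principles are conventions, and their robustness increases with the welfare that they produce. Efficient play far from Nash equilibrium can therefore be stable among anonymous, uniformly matched agents.

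Regret benefits the individual, as Galeazzi and Franke found. Here it does so for a further reason: it lets an agent find the profitable deviation from a convention. When such comparisons are available without restriction, no compromise is stable.

These results concern two players and many actions, and they do not cover random symmetric games. They identify the stable states and their barriers, but do not show convergence from arbitrary initial populations. It remains open what the dynamics does when Theorem~\ref{thm:all} leaves no stable state.

\appendix
\section*{Appendix}

Throughout, $\eps_n=\sqrt{\log n/n}$ and logarithms are natural.

\subsubsection*{Two correlation bounds}

We use the following standard facts about functions of a uniformly random $s$-subset $B$ of an $M$-set, where $s\le M/2$ \cite{Fil16,GM16}. They form an orthogonal sum $H_0\oplus\dots\oplus H_s$, where $H_k$ is spanned by the products
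\begin{equation}\label{eq:prod}
\phi(B)=\prod_{i=1}^k\bigl(\one_{a_i\in B}-\one_{b_i\in B}\bigr)
\end{equation}
with $2k$ distinct elements $a_i,b_i$. Every operator that commutes with permutations of the ground set is a scalar on each $H_k$. Averaging over the $s$-sets disjoint from $B$ acts on $H_k$ as
\begin{equation}\label{eq:kneser}
(-1)^k\prod_{i=0}^{k-1}\frac{s-i}{M-s-i}.
\end{equation}
Let $A$ be a uniformly random $k$-subset of $B$. Conditioning on $A$ annihilates $H_j$ for $j>k$, and
\begin{equation}\label{eq:down}
\E\bigl(\E[\phi\mid A]^2\bigr)\le\binom sk^{-1}\E\phi^2\qquad(\phi\in H_k).
\end{equation}
To see this, take $\phi$ as in \eqref{eq:prod}. Then $\E[\phi(B)\mid A]=\theta\phi(A)$ for a constant $\theta\in[0,1]$, and $\sum_{A\subset B}\phi(A)=\phi(B)$. So conditioning on $A$ and then on $B$ acts on $H_k$ as $\theta/\binom sk$.

The \emph{maximal correlation} of two random objects $\xi,\eta$ is the largest correlation between a function of $\xi$ and a function of $\eta$. Its square is the least $\lambda$ such that $\Var\E[F(\xi)\mid\eta]\le\lambda\Var F(\xi)$ for all $F$.

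\begin{lemma}\label{lem:trans}
Let $r\ge2$. Let $\kappa$ be a uniformly random coloring of $rn$ elements with $n$ colors, each used $r$ times. Let $B$ consist of one uniformly chosen element of each color. The squared maximal correlation of $\kappa$ and $B$ is at most $27/(nr^2)$.
\end{lemma}

\begin{proof}
The operator $\phi\mapsto\E[\E[\phi\mid\kappa]\mid B]$ is a scalar $\lambda_k$ on $H_k$, and we must bound $\lambda_k$ for $k\ge1$. Take $\phi$ as in \eqref{eq:prod}, and a set $B_0$ that contains every $a_i$ and no $b_i$. Then $\lambda_k=\E[\E[\phi\mid\kappa]\mid B=B_0]$.

Expand the product. Then $\E[\phi\mid\kappa]$ is $r^{-k}$ times a signed count of the ways to pick one of $a_i,b_i$ for each $i$ so that all picked colors differ. This count factors over the components of the multigraph on the colors with edges $\{\kappa(a_i),\kappa(b_i)\}$. A component with one edge, loop or not, contributes $1-1=0$. A component with $e\ge2$ edges admits $e+1$ choices if it is a tree, two if it has one cycle, and none otherwise. Since $e+1\le3^{e/2}$, we get $|\E[\phi\mid\kappa]|\le(\sqrt3/r)^k$. Moreover, $\E[\phi\mid\kappa]=0$ unless the first edge meets another edge.

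Given $B=B_0$, the $a_i$ have distinct colors, and any other pair of the $2k$ elements shares a color with probability at most $1/n$. So the first edge meets another with probability at most $3(k-1)/n$. Hence $\lambda_1=0$, and for $k\ge2$
\[
\lambda_k\le\frac{3(k-1)}n\Bigl(\frac{\sqrt3}r\Bigr)^k\le\frac9{nr^2}(k-1)\Bigl(\frac{\sqrt3}2\Bigr)^{k-2}\le\frac{27}{nr^2}.\qedhere
\]
\end{proof}

The next lemma says that the rows of a random array reveal very little about its columns. The same two partitions drive the square lattice shuffle of \cite{Has06}.

\begin{lemma}\label{lem:corr}
Let $n\ge54$ and $m\ge2$. Arrange $mn$ elements uniformly at random in $m$ rows and $n$ columns. The squared maximal correlation between the list of row sets and the list of column sets is at most $54\log m/(mn)$.
\end{lemma}

\begin{proof}
Let $\mathbf B=(B_1,\dots,B_m)$ be the row sets, and let $\kappa$ color each element by its column. Take $F=F(\kappa)$ with mean $0$ and variance $1$, and put $V=\Var\E[F\mid\mathbf B]$. Let $\mathcal G_r$ be generated by $B_{r+1},\dots,B_m$, and let $M_r=\E[F\mid\mathcal G_r]$. Then $V=\sum_{r=2}^m\E(M_{r-1}-M_r)^2$.

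Let $\kappa_r$ be the restriction of $\kappa$ to $B_1\cup\dots\cup B_r$, and let $F_r=\E[F\mid\mathcal G_r,\kappa_r]$. Given $\mathcal G_r$, the pair $(\kappa_r,B_r)$ is distributed as in Lemma~\ref{lem:trans} and is independent of the rest of $\kappa$. Therefore $M_{r-1}=\E[F_r\mid\mathcal G_r,B_r]$, and
\[
\E(M_{r-1}-M_r)^2\le\frac{27}{nr^2}\,\E F_r^2 .
\]

Given $\mathbf B$, the colorings of the $m$ rows are independent. Let $F=\sum_{I\subset[m]}F^I$ be the corresponding orthogonal (Hoeffding) decomposition, so that $\E(F^\emptyset)^2=V$. The rows are exchangeable and $F$ depends only on $\kappa$, so $\E(F^I)^2$ depends only on $|I|$. Among the sets of any given positive size, at most a fraction $r/m$ lie in $[r]$. Hence
\[
\E F_r^2\le\E\bigl(\E[F\mid\mathbf B,\kappa_r]^2\bigr)=\sum_{I\subset[r]}\E(F^I)^2\le V+\frac rm .
\]
Summing over $r$ gives $V\le\frac{27}n\bigl(V+\frac{\log m}m\bigr)$, and $27/n\le\frac12$.
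\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:red}}

By enlarging $C$ we may assume $n\ge55$. Put $N=n^2$. Let $B_i$ and $\Gamma_j$ be the row and column sets, and let $f_i$ and $g_j$ be the probabilities with which they are chosen. For later use we assume only that $\sum f_i\le1$ and $\sum g_j\le1$.

Let $v:S\to[-1,1]$ satisfy $\sum_cv_c=0$, and let $v_{ij}$ be its value in position $(i,j)$. We will show that
\begin{equation}\label{eq:main}
\E\sum_{i,j}f_i\,g_j\,v_{ij}=\sum_cv_c\,\alpha(c)\beta(c)+O(\eps_n).
\end{equation}
The total variation bound follows by taking $v=\one_A-|A|/N$ for $A\subset S$.

Permuting the rows changes neither the distribution of the array nor the column sets. Averaging Row's rule over such permutations therefore changes neither side of \eqref{eq:main}. So we may assume that $f_i$ is a fixed function of $B_i$ and the unordered row partition, and likewise for $g_j$. Define
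\[
\psi(B)=\E[f_1\mid B_1=B],\qquad\chi(\Gamma)=\E[g_1\mid\Gamma_1=\Gamma].
\]
Then $0\le\psi\le1$, the mean $\psi_0$ of $\psi$ is at most $1/n$, and so $\E\psi^2\le1/n$. Also $p(c)=\E[\psi(B)\mid c\in B]$. The same holds for $\chi$, $\chi_0$ and $q$. Put $h=p-\psi_0$ and $h'=q-\chi_0$.

\medskip\noindent\emph{Step 1: removing the dependence on the menu.}
The left side of \eqref{eq:main} equals $n\,\E[f_1F]$, where $F=\sum_jg_jv_{1j}$. Condition on the first row, including its order. The rest is a uniform $(n-1)\times n$ array. Now $F$ is a function of its column sets, while $f_1$ is a function of its row sets with conditional mean $\psi(B_1)$. By Lemma~\ref{lem:corr} and $\E f_1^2\le1/n$,
\[
n\,\bigl|\E[(f_1-\psi(B_1))F]\bigr|\le n\cdot O\Bigl(\frac{\sqrt{\log n}}n\Bigr)\cdot n^{-1/2}(\E F^2)^{1/2}=O(\eps_n)(\E F^2)^{1/2}.
\]
As $|F|\le1$, replacing every $f_i$ by $\psi(B_i)$ costs $O(\eps_n)$.

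Repeat the argument for the columns, with $F'=\sum_i\psi(B_i)v_{i1}$. By \eqref{eq:kneser}, the covariance of $\psi(B_1)$ and $\psi(B_2)$ is at most $\frac1{n(n-1)}$. Thus $\E F'^2\le\E(\sum_i\psi(B_i))^2\le3$. Up to $O(\eps_n)$, the left side of \eqref{eq:main} is therefore
\[
\Lambda=n^2\,\E[\psi(B_1)\chi(\Gamma_1)v_{11}]=\sum_cv_c\,\E\bigl[\psi(B_1)\chi(\Gamma_1)\mid B_1\cap\Gamma_1=\{c\}\bigr].
\]

\medskip\noindent\emph{Step 2: separating the row from the column.}
Given their common element $c$, the remainders of $B_1$ and $\Gamma_1$ are uniformly random disjoint subsets of $S\setminus\{c\}$. We apply \eqref{eq:kneser} with $s=n-1$ and $M=N-1$. The eigenvalue is $-1/n$ on $H_1$, and at most $n^{-2}$ in absolute value on the higher spaces.

The function $\psi_c=\psi(\{c\}\cup\cdot)$ has mean $p(c)$ and second moment at most $p(c)$, and similarly for $\chi_c$. Since $\sum_c\sqrt{p(c)q(c)}\le n$, we obtain
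\begin{equation}\label{eq:lambda}
\Lambda=\sum_cv_c\,p(c)q(c)-\frac1n\sum_cv_c\,\E\bigl[\psi_c^{(1)}\chi_c^{(1)}\bigr]+O(1/n),
\end{equation}
where $(k)$ denotes the component in $H_k$.

Let $p(c,a)=\E[\psi(B)\mid c,a\in B]$ for $a\ne c$, and define $q(c,a)$ likewise. The membership indicators of a random $s$-set have covariance matrix $\frac{s(M-s)}{M(M-1)}(I-J/M)$, with $J$ the all-ones matrix. It follows that
\begin{equation}\label{eq:levelone}
\E\bigl[\psi_c^{(1)}\chi_c^{(1)}\bigr]=\frac{N-2}{n(N-1)}\sum_{a\ne c}\bigl(p(c,a)-p(c)\bigr)\bigl(q(c,a)-q(c)\bigr).
\end{equation}

Now decompose $\psi$ itself, as a function on the $n$-subsets of $S$. By \eqref{eq:down} with $k=1$, we have $\sum_ch(c)^2\le1$. Write $\psi^{(1)}(B)=\sum_{c\in B}t_c$ with $\sum_ct_c=0$. Then $h(c)=\frac{N-n}{N-1}t_c$ and $\E[\psi^{(1)}\mid c,a\in B]=\frac{N-n}{N-2}(t_c+t_a)$. Hence
\[
p(c,a)-p(c)=h(a)+r(c,a),\qquad r(c,a)=\frac{h(c)+h(a)}{N-2}+\E[\psi^{(2)}\mid c,a\in B].
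\]
By \eqref{eq:down} with $k=2$, we have $\sum_{c\ne a}r(c,a)^2=O(n)$. The same holds for $q$, with $h'$ and $r'$. Using $\sum_cv_c=0$, $\sum_{c\ne a}h(a)^2\le n^2$ and Cauchy--Schwarz,
\[
\sum_{c\ne a}v_c\bigl(h(a)+r(c,a)\bigr)\bigl(h'(a)+r'(c,a)\bigr)=-\sum_av_ah(a)h'(a)+O(n^{3/2})=O(n^{3/2}).
\]
With \eqref{eq:lambda} and \eqref{eq:levelone}, this gives $\Lambda=\sum_cv_c\,p(c)q(c)+O(n^{-1/2})$.

\medskip\noindent\emph{Step 3: the total mass of $\alpha$.}
Let $A\subset S$ and $k_i=|B_i\cap A|$. Two given outcomes share a row with probability at most $1/n$. Therefore
\begin{equation}\label{eq:mass}
\sum_{c\in A}p(c)=\E\sum_if_ik_i\le\E\sum_if_i+\Bigl(\E\sum_ik_i(k_i-1)\Bigr)^{1/2}\le\E\sum_if_i+\frac{|A|}{\sqrt n}.
\end{equation}
Taking $A=\{\alpha>0\}$ gives $\sum_c\alpha(c)\le1$. The same argument applies to $\beta$.

\medskip\noindent\emph{Step 4: discarding the diffuse part.}
Write $h=\alpha+e$, where $e=\min(p,n^{-1/2})-\psi_0$, and likewise $h'=\beta+e'$. Let $\tilde e$ be $e$ minus its average over $S$, and let $\|e\|^2=\sum_ce(c)^2$. Both $|e|$ and $|\tilde e|$ are at most $n^{-1/2}$. Since $e\ge0$ wherever $\alpha>0$,
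\[
\|e\|^2\le\sum_ce(c)h(c)=\sum_c\tilde e(c)p(c)\le\E\max_i\sum_{c\in B_i}\tilde e(c).
\]
The last step uses that the maximum is nonnegative.

The expectation of a convex function of a sample sum is no larger without replacement than with replacement \cite[Theorem 4]{Hoe63}. Put $L=\frac12\log n$ and $\lambda=L\sqrt n$. Since $\exp(t)\le1+t+t^2\exp(L)/L^2$ for $|t|\le L$, we get
\[
\E\exp\Bigl(\lambda\sum_{c\in B_1}\tilde e(c)\Bigr)\le\bigl(1+\|e\|^2/\sqrt n\bigr)^n\le\exp\bigl(\sqrt n\,\|e\|^2\bigr).
\]
Bounding the maximum of the exponentials by their sum and using Jensen's inequality gives
\[
\|e\|^2\le\frac{\log n+\sqrt n\,\|e\|^2}{\lambda}=\frac2{\sqrt n}+\frac{2\|e\|^2}{\log n}.
\]
As $\log n\ge4$, we have $\|e\|^2\le4/\sqrt n$, and the same holds for $e'$. By Step 3,
\[
\Bigl|\sum_cv_c\bigl(h(c)h'(c)-\alpha(c)\beta(c)\bigr)\Bigr|\le\max|e|+\max|e'|+\|e\|\,\|e'\|\le\frac6{\sqrt n}.
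\]
Finally, $\sum vpq=\sum vhh'+\chi_0\sum vp+\psi_0\sum vq$. The same comparison with independent sampling gives $|\sum vp|\le\E\max_i|\sum_{c\in B_i}v_c|\le\sqrt{2n\log(2n)}$, and likewise for $q$. Since $\psi_0,\chi_0\le1/n$, this proves \eqref{eq:main}. \qed

\subsubsection*{Proof of Theorem~\ref{thm:stab}}

Here and in the proof of Corollary~\ref{cor:util} we subtract $\mu$ from all payoffs, so that $\mu=0<w^*\le1$. The average of the outcomes in $S$ tends to zero in mean. By Theorem~\ref{thm:red}, uniformly over regret-free principles,
\begin{equation}\label{eq:U}
U(f,g)=\tfrac12\,\E\sum_c\bigl(x_c\,\alpha_f(c)\beta_g(c)+y_c\,\alpha_g(c)\beta_f(c)\bigr)+o(1).
\end{equation}
Let the resident have vectors $\alpha,\beta$ and the mutant $\alpha',\beta'$. Then $D_\delta=\E\Phi+o(1)$, where
\[
\Phi=\tfrac12\sum x(\alpha'-\alpha)\beta+\tfrac12\sum y(\beta'-\beta)\alpha+\delta\sum w(\alpha'-\alpha)(\beta'-\beta).
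\]
Naming $c$ has vector $(1-n^{-1/2})\one_c$, and uniform randomization has vector $0$. For each $S$ and each role, a regret-free mutant may use either option or imitate the resident.

\medskip\noindent(i) Let $W=\sum w\alpha\beta$, so that $U(f_n,f_n)=\E W+o(1)$. Among the $n$ outcomes of highest welfare there is an outcome $c$ with $\alpha(c)+\beta(c)\le2/n$. Its welfare tends to $w^*$ in probability. Naming it in both roles gives $\Phi=\delta w_c-(1-\delta)W+o(1)$.

Let the mutant do so when $\delta w^*>(1-\delta)W$, and imitate the resident otherwise. Neutral stability gives $\E(\delta w^*-(1-\delta)W)_+\to0$ for every $\delta<b$. Hence
\begin{equation}\label{eq:eff}
\E\bigl(bw^*-(1-b)W\bigr)_+\to0 .
\end{equation}
This proves the inequality. The remaining claims follow from $U(f_n,f_n)\le w^*$.

\medskip\noindent(ii) \emph{Necessity.} Let $c(S)$ maximize $x_c\beta(c)$. Since $\sum q=n$, some outcome has $\beta=0$, so the maximum is nonnegative. It is therefore at least $\sum x\alpha\beta$. The mutant that names $c$ as Row and imitates $f_n$ as Column thus has $D_\delta\ge-o(1)$. By evolutionary stability, its distance from $f_n$ tends to zero. The same argument applies to Column. We may therefore assume that $f_n$ names some $c(S)$ as Row and some $c'(S)$ as Column.

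Up to an error that vanishes in mean, Row's payoff given $S$ is now $u_n=x_c\one_{c=c'}$. We claim that
\begin{equation}\label{eq:strict}
\lim_{t\downarrow0}\limsup_n\Prob(u_n\le t)=0 .
\end{equation}
Otherwise, along a subsequence, there are $t_n\to0$ such that $\Prob(u_n\le t_n)$ is bounded away from zero. Let the mutant randomize uniformly as Row on this event, and imitate $f_n$ otherwise. Its distance from $f_n$ is bounded away from zero, while $D_\delta\ge-o(1)$. This contradicts stability.

By \eqref{eq:strict} and its counterpart for Column, $c=c'$ with probability tending to one, and $x,y>0$ almost surely under every limit distribution of $c$. Also $W-w_c\to0$ in probability, so \eqref{eq:eff} gives the condition on welfare.

\emph{Sufficiency.} Let $f_n$ be conventions as in the statement, with focal outcome $c$. For a mutant $g$, let $\sigma$ and $\tau$ be the probabilities, given $S$, that it fails to name $c$ as Row and as Column. Then $d(g,f_n)=\E(\sigma+\tau)/2$. Up to $n^{-1/2}$, the vector $\alpha'$ has mass $1-\sigma$ on $c$ and at most $\sigma$ elsewhere. The same holds for $\beta'$ and $\tau$. Hence
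\[
\Phi\le-\tfrac12(\sigma x_c+\tau y_c)+\delta\sigma\tau(w_c+w^*)+o(1).
\]
Take any mutants at distance at least $\gamma$, and any subsequence along which $(\sigma,\tau,x_c,y_c)$ converges in distribution. In the limit we have $x,y>0$ and $w+w^*\le w/b$. So $\sigma\tau(w+w^*)\le(\sigma x+\tau y)/(2b)$, and along the subsequence
\[
\limsup D_\delta\le-\tfrac12\Bigl(1-\frac\delta b\Bigr)\E(\sigma x+\tau y).
\]
This is negative, because $\E(\sigma+\tau)\ge2\gamma$. By compactness, $(f_n)$ is evolutionarily stable with barrier $b$. \qed

\subsubsection*{Proof of Corollary~\ref{cor:util}}

By symmetry, the unique maximizer is $(w^*,w^*)$. The focal outcome of $T$ tends to it in probability, so Theorem~\ref{thm:stab}(ii) gives the first claim.

Put $d=d(g,T)$ and $\Delta=w^*-U(g,g)\ge\gamma$. Since $U$ is Lipschitz and $U(T,T)\to w^*$, we have $d\ge\gamma/2-o(1)$. By \eqref{eq:U}, both $U(g,T)$ and $U(T,g)$ equal $(1-d)w^*+o(1)$. When $T$ has share $t$, its advantage is therefore
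\[
(2t-1)\,w^*d+(1-t)\Delta+o(1),
\]
uniformly in $g$ and $t$. For $t\ge\frac12$ this is at least $w^*\gamma/2-o(1)$. For $\frac12-\frac\gamma8\le t\le\frac12$ it is at least $\gamma/4-o(1)$. \qed

\subsubsection*{Proof of Corollary~\ref{cor:classic}}

By Theorem~\ref{thm:red}, it suffices to show that $\E\max_cp(c)\to0$ for each type. Ties between actions have probability zero. Take a uniform arrangement of $S$ and swap $c$ into position $(1,1)$. Then $p(c)$ is the probability, given $S$, that the first row is chosen after the swap.

For the average rule, this choice implies that before the swap the utility sum of the first row was within $4\sup|u|$ of the largest row sum. For the minimum rule, it implies that before the swap the least utility in positions $2,\dots,n$ of the first row was at least the second largest minimum of the other rows. Neither event depends on $c$, so its unconditional probability bounds $\E\max_cp(c)$.

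In the first case the standardized row sums are independent and asymptotically normal. In the second case we may transform $u$ monotonically to be uniform on $[0,1]$, and then the row minima, multiplied by $n$, are independent and asymptotically exponential. In both cases the statistic of the first row is tight, while the two largest statistics of the other rows tend to infinity in probability. So both probabilities tend to zero. The last claim follows from $U(T,T)\to w^*$. \qed

\subsubsection*{Proof of Theorem~\ref{thm:all}}

Payoffs again lie in $[0,1]$. In a given game with payoff matrices $X,Y$, let $p$ and $q$ now denote the residents' mixed actions. Put
\[
\ell_i=\tfrac12\bigl(p^\top Xq-(Xq)_i\bigr),\quad
\ell'_j=\tfrac12\bigl(p^\top Yq-(p^\top Y)_j\bigr),\quad
\tilde w_{ij}=\tfrac12(e_i-p)^\top(X+Y)(e_j-q),
\]
where $e_i$ is the $i$th unit vector. A mutant that plays $i$ as Row and $j$ as Column has advantage
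\[
\Phi_{ij}=-\ell_i-\ell'_j+\delta\tilde w_{ij}
\]
in this game. If it deviates in one role only, its advantage is $-\ell_i$ or $-\ell'_j$.

\medskip\noindent(i) Fix $\delta$ below the barrier, and let $\eta\ge0$ be the largest of all these advantages. Mutants can choose their deviation game by game, so neutral stability gives $\E\eta\to0$. Under $p\otimes q$, each of $\ell$, $\ell'$ and $\tilde w$ has mean zero. Also $\delta\tilde w_{ij}\le\eta+(\ell_i+\eta)+(\ell'_j+\eta)$, and the right side is nonnegative. Hence
\begin{equation}\label{eq:add}
\sum_{i,j}p_iq_j|\tilde w_{ij}|\le6\eta/\delta .
\end{equation}

Fix $t\in(0,1)$ and let $\theta=\nu(x\ge x^+-t)>0$. Take $k=\lfloor a\log n\rfloor$, with $a>0$ so small that $\theta^k\ge n^{-1/2}$. Except with probability $2n^k\exp(-\sqrt n)$, every set of $k$ columns admits a row with $x\ge x^+-t$ in all of them, and the same holds with the roles exchanged. Suppose that the $k$ largest weights of $q$ sum to at least $1-t$. Then Row has a reply worth $x^+-2t$, so she earns at least $x^+-2t-2\eta$. The same holds for $p$ and Column.

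It remains to show that, with probability tending to one, $p$ or $q$ is concentrated in this way. Suppose that neither is. Delete the $k$ largest weights of each and renormalize. The resulting vectors are at most $p/t$ and $q/t$, and their entries are at most $1/l$, where $l=\lfloor tk\rfloor$. Such vectors are mixtures of uniform distributions on $l$-sets. By \eqref{eq:add}, the average of $|\tilde w|$ on some $l\times l$ submatrix is at most $6\eta/(\delta t^2)$.

The differences
\[
w_{ij}-w_{ij_0}-w_{i_0j}+w_{i_0j_0}
\]
are unchanged when $w$ is replaced by $\tilde w$. By averaging and Markov's inequality, for $l\ge4$ the submatrix has a row $i_0$ and a column $j_0$ such that at least half of the $(l-1)^2$ differences with $i\ne i_0$, $j\ne j_0$ have absolute value at most $96\eta/(\delta t^2)$.

Let $Q(\zeta)=\sup_z\nu(|w-z|\le\zeta)$. Condition on row $i_0$ and column $j_0$, and take a union bound. The probability that, for some submatrix and some $i_0,j_0$, half of these differences have absolute value at most $\zeta$ is at most
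\[
n^{2l}\bigl(2\sqrt{Q(\zeta)}\bigr)^{(l-1)^2}.
\]
Since $w$ has no atoms, $Q(\zeta)\to0$ as $\zeta\to0$. Since $l$ is of order $\log n$, the bound tends to zero for a small fixed $\zeta>0$. As $\eta\to0$ in probability and $t$ was arbitrary, the first claim follows.

The pair of expected payoffs lies in the convex hull of $K$. By compactness, when one coordinate approaches $x^+$, the other is at most $y^\circ+o(1)$. This gives the bound on $U(f_n,f_n)$.

\medskip\noindent(ii) By randomizing uniformly, Row secures the least column average of $X$. This tends to $\mu$ in probability, by Hoeffding's inequality and a union bound. So each stable resident earns at least $\mu-o(1)$ in probability. By (i), this requires $y^\circ\ge\mu$.

Now let $y^\circ>\mu$. Let Row take her first action. Let Column randomize uniformly over the $\lceil\sqrt n\,\rceil$ columns whose outcomes in the first row are closest to $(y^\circ,x^+)\in K$. In probability, the payoffs tend to $(y^\circ,x^+)$, and the payoffs of all other rows tend uniformly to $\mu$. Thus $\Phi_{1j}=-\ell'_j\le o(1)$, and for $i\ne1$
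\[
\Phi_{ij}\le-\tfrac12(y^\circ-\mu)+2\delta+o(1).
\]
The advantage of any mutant is an average of the $\Phi_{ij}$. So this sequence is neutrally stable with barrier $(y^\circ-\mu)/4$. \qed

\subsubsection*{Proof of Theorem~\ref{thm:kinds}}

Condition on $S=(S_{kl})$, so that the blocks are arranged independently and uniformly. Define $p,q,\alpha,\beta$ as for Theorem~\ref{thm:red}. Let $P_k$ and $Q_l$ be the probabilities that Row chooses kind $k$ and that Column chooses kind $l$. Applied to the $n$ rows of kind $k$, the bound \eqref{eq:mass} shows that $\alpha$ has mass at most $P_k$ on their outcomes. The same holds for $\beta$ and $Q_l$.

For independent pairs $(\xi_i,\eta_i)$, the maximal correlation between $(\xi_i)_i$ and $(\eta_i)_i$ is the largest maximal correlation of a single pair \cite{Wit75}. By Lemma~\ref{lem:corr}, the row sets and the column sets of any collection of blocks therefore have maximal correlation at most $\rho=\sqrt{54\log n}/n$. In particular, block $(k,l)$ is reached with probability $P_kQ_l+O(\rho)$.

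Fix a block, and let $\xi$ and $\eta$ be the row sets and the column sets of all other blocks. Given $(\xi,\eta)$, the estimate \eqref{eq:main} applies to this block. It yields vectors $\alpha_\xi$ and $\beta_\eta$ of mass at most one, which depend only on $\xi$ and only on $\eta$ respectively. By Cauchy--Schwarz, $\sum_c|\Cov(\alpha_\xi(c),\beta_\eta(c))|\le\rho$. Moreover, $\E\alpha_\xi(c)$ and $\alpha(c)$ both lie in $[p(c)-n^{-1/2},p(c)]$, and similarly for $\beta$. So \eqref{eq:main} holds for the block with $\alpha$ and $\beta$. Summing over the blocks, Row's payoff given $S$ is
\[
\sum_{k,l}\Bigl(P_kQ_l\,\bar x_{kl}+\sum_{c\in S_{kl}}(x_c-\bar x_{kl})\,\alpha(c)\beta(c)\Bigr),
\]
up to an error that vanishes in mean, uniformly over the principles.

Up to $o(1)$, this expression is a weighted average of its values for two sorts of options: naming an outcome, and randomizing uniformly within a kind. The second option earns as much as naming an outcome of that kind with $\beta=0$, and such an outcome exists for large $n$. So some naming option is a best reply up to $o(1)$. As in the proof of Theorem~\ref{thm:stab}(ii), an evolutionarily stable sequence is equivalent to one that names some $c(S)$ as Row and some $c'(S)$ as Column.

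Let $k$ and $l$ be the kinds of the two chosen actions. Up to the same error, Row earns $x_c$ if $c=c'$ and $\bar x_{kl}$ otherwise. Let $u_n$ be this number minus $\max_{k'}\bar x_{k'l}$. The mutant that randomizes within the maximizing kind shows, as before, that \eqref{eq:strict} holds. Since $u_n\le0$ when $c\ne c'$, this and its counterpart for Column prove the first claim.

For the converse, let the focal outcome lie in block $(k,l)$. Given Row's lotteries, the entry of any non-focal row in the focal column is uniform on that row's lottery against kind $l$. By Hoeffding's inequality, with probability tending to one all these lotteries have mean payoff at most $\max_{k'}\bar x_{k'l}+o(1)$. The same holds for Column. With $d=d(g,f_n)$, it follows that $U(g,f_n)-U(f_n,f_n)\le-\gamma d+o(1)$. Also $U(g,g)-U(f_n,g)\le d$. Thus
\[
D_\delta(g\mid f_n)\le\bigl(\delta-(1-\delta)\gamma\bigr)d+o(1),
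\]
and the coefficient of $d$ is negative for $\delta<\gamma/2$. \qed

\end{document}
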